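\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RA}{\mathsf{A}}
\newcommand{\RB}{\mathsf{B}}
\newcommand{\RT}{\mathsf{T}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\cut}{\operatorname{cut}}

\title{Limits of the Duality between Feature Selection\\ and Data Clustering under General Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For independent features, selection by mutual information has a Lagrangian relaxation that is solvable in polynomial time and dual to info-clustering. We determine how well this relaxation can be approximated when Shannon's entropy is replaced by the Bayes risk of another loss. For efficiently computable losses and models given as mixtures of tables, linear programming achieves the best constant $\Gamma$ in a Shearer-type inequality for the loss, whenever $\Gamma$ is finite. Every ratio below $\Gamma/2$ is NP-hard, and so is every ratio below $\Gamma$ under the Unique Games Conjecture. The duality extends when $\Gamma=1$, and the relaxation is NP-hard otherwise. For two classes, we evaluate $\Gamma$ within a universal constant factor for every loss. In particular, if the Bayes risk is not bounded by a multiple of Shannon's entropy, then no constant ratio is achievable unless $\mathrm P=\mathrm{NP}$.
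\end{abstract}

\section{Introduction}

A set of features is useful to the extent that it allows a dependent variable to be predicted with a small loss. Under the logarithmic loss, the least expected loss is the conditional entropy, and so the best features are those that maximize Shannon's mutual information~\cite{battiti}. Other losses are just as common. A classifier is usually judged by its probability of error, possibly with unequal costs for the two kinds of error. Decision trees are grown with the Gini index, and boosting uses the exponential loss. Each of these defines its own feature selection problem.

For the logarithmic loss and mutually independent features, Chan, Al-Bashabsheh, Zhou and Liu~\cite{chan} solved the problem in which the constraint on the number of features is relaxed to a linear penalty. The optimal sets form the principal partition (PP) of a submodular function~\cite{fujishige}, and can be found in polynomial time. They also proved a duality with info-clustering~\cite{cluster}: these sets are the ones grouped with the dependent variable in the principal lattice of partitions (PLP)~\cite{narayanan}. They remarked that the duality extends to other submodular functions. This raises the question of which losses can be treated in the same way, and what can be achieved for the remaining ones.

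In this work, we answer the question for independent features in terms of a single number $\Gamma\in[1,\infty]$, which we call the Shearer constant of the loss. We view the relaxation as the problem of minimizing the risk subject to a bound on the \emph{expected} number of features, and we take the model to be given explicitly as a mixture of tables. If $\Gamma=1$, the duality carries over. If $\Gamma>1$, the relaxation is NP-hard, so no efficiently computable clustering can be dual to it unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:duality}). Our main result is that $\Gamma$ is the exact approximation threshold, for efficiently computable losses and under the Unique Games Conjecture (UGC). Without the conjecture, the threshold is determined within a factor of two (Theorem~\ref{thm:main}). A proof of the UGC was announced in~\cite{openai}. We keep it as an explicit hypothesis in the one place where it is needed.

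For two classes, we give a formula that determines $\Gamma$ within a factor of eight for every loss (Theorem~\ref{thm:index}). It shows that Shannon's entropy is extremal: a Bayes risk that exceeds it by an unbounded factor, as that of the exponential loss does, has $\Gamma=\infty$. For the probability of error, $\Gamma$ lies between $3/2$ and $1.795$, and for errors with cost ratio $K\geq1$ it is within an additive $1$ of $K/\ln(1+K)$ (Theorem~\ref{thm:error}).

The losses with $\Gamma=1$ turn out to form a known class. It was studied by Burbea and Rao~\cite{br} in connection with convex divergences, and by Lata{\l}a and Oleszkiewicz~\cite{lo} and Chafa\"i~\cite{chafai} in connection with the tensorization of entropies. The equivalences in Theorem~\ref{thm:duality} are essentially theirs, and our contribution concerns the losses outside this class. The closest algorithmic work we know of is that of Blais et al.~\cite{blais}, who test juntas by submodular minimization of the influence of a set of variables. In our terms, they replace the probability of error by the Gini index, which costs a factor of two. For explicit models, Theorem~\ref{thm:error} improves this factor and limits any further improvement. NP-hardness of feature selection by error probability was shown in~\cite{pr}, but for arbitrary features and without the relaxation, where the logarithmic loss is hard as well.

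We remark that the UGC is known to turn integrality gaps into hardness for broad families of constraint satisfaction problems~\cite{raghavendra,kmtv,evw}. The relaxation in~\cite{raghavendra} is semidefinite, while the results for linear programs require strict constraints~\cite{kmtv} or a not-equal predicate~\cite{evw}. Here every term has to be a Bayes risk, which is finite and monotone. Our reduction uses the subcube test of Bansal and Khot~\cite{bk} and Svensson~\cite{svensson}, which rests on~\cite{moo}. The additional step is to pass the features through nested parities. In the absence of a good labeling, this forces information to be lost along a chain.

\section{Motivation}
\label{sec:motivation}

Let $X_1$ and $X_2$ be independent uniform bits, and let $Y$ be a copy of one of them, chosen by a hidden fair coin. Then $\Pr(Y=1\mid X_1,X_2)=(X_1+X_2)/2$. The uncertainty left in $Y$ after observing the features in a set $B$ is as follows.
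\[
\begin{array}{l|ccc}
 & B=\emptyset & B=\{1\}\text{ or }\{2\} & B=\{1,2\}\\\hline
\text{conditional entropy (bits)} & 1 & 0.811\ldots & 1/2\\
\text{probability of error} & 1/2 & 1/4 & 1/4
\end{array}
\]
In the first row, the second feature is worth more than the first. This is the submodularity used in~\cite{chan}. In the second row, the second feature is worth nothing.

Suppose that we minimize the probability of error plus $\gamma|B|$, with $0<\gamma<1/4$. The optimal sets are $\{1\}$ and $\{2\}$, and their intersection is not optimal. In a PLP, on the other hand, the partitions optimal at a given threshold are closed under common refinement. The optimal sets therefore cannot be the clusters of $Y$ at any one threshold.

The failure can be quantified by comparing two ways of selecting each feature with probability $1/2$. Selecting one of the two at random gives an error probability of $1/4$. Selecting both or neither, so that the alternatives are nested, gives $3/8$. Nesting thus costs a factor of $3/2$. We will show that any such example can be turned, under the UGC, into a family of instances on which no efficient algorithm improves on the same factor. Conversely, the cost of nesting is the only obstacle to approximation.

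\section{Feature Selection Formulation}

Write $[n]:=\{1,\dots,n\}$, and let $\Delta$ be the set of distributions on a fixed finite set of classes. An \emph{uncertainty function} is a continuous concave function $\phi:\Delta\to[0,\infty)$ that vanishes at the point masses and is not identically zero. Its value $\phi(p)$ represents the least expected loss in predicting a variable with distribution $p$~\cite{degroot}. With two classes, we identify $p$ with the probability of class $1$. The probability of error is then $\min\{p,1-p\}$, the Gini index is proportional to $p(1-p)$, and the exponential loss gives $2\sqrt{p(1-p)}$.

A \emph{model} consists of features $X_U=(X_i\mid i\in U)$ with $U=[n]$, a context $S$, and a class $Y$. All are finite-valued, and $S,X_1,\dots,X_n$ are mutually independent. The context is always observed. The risk of selecting $B\subseteq U$, and the risk of discarding $T\subseteq U$, are
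\begin{equation}
R(B):=\E\,\phi(P_{Y|S,X_B}),\qquad r(T):=R(U\setminus T).
\end{equation}
By Jensen's inequality, $r$ is non-decreasing. We add a subscript, as in $r_\psi$, when another uncertainty function is used. For a budget $k\in[0,n]$, the relaxed feature selection problem is
\begin{align}
\rho(k)&:=\min\{\E R(\RB)\mid \RB\text{ is a random subset of }U,\ \E|\RB|\leq k\}\label{eq:rho}\\
&\phantom{:}=\max_{\gamma\geq0}\Big[\min_{B\subseteq U}\big(R(B)+\gamma|B|\big)-\gamma k\Big],\label{eq:dual}
\end{align}
where the second equality is linear programming duality. For Shannon's entropy and a constant context, the inner minimization in~\eqref{eq:dual} is the problem solved in~\cite{chan}.

To discuss complexity, we need a description of the model from which the risk can be computed. An \emph{instance} is a mixture of tables. It lists the distributions of $S$ and of each $X_i$, over alphabets of at least two letters. For each value $s$ of $S$, it gives a set $U_s\subseteq U$ such that $P_{Y|S=s,X_U}$ depends only on $X_{U_s}$, together with the full table of this conditional distribution. All the probabilities, and the budget $k$, are rational.

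\begin{Definition}
Let $\alpha\geq1$. An \emph{$\alpha$-approximation} takes an instance and $\epsilon>0$, and lists the distribution of a random set $\RB$ with $\E|\RB|\leq k$ and $\E R(\RB)\leq\alpha\rho(k)+\epsilon$, in time polynomial in the input size and $\log(1/\epsilon)$. The problem is \emph{NP-hard within $\alpha$} if there are constants $a\geq0$ and $b>\alpha a$ for which it is NP-hard to distinguish $\rho(k)\leq a$ from $\rho(k)\geq b$.
\end{Definition}

Risks can be evaluated to any fixed accuracy because $\phi$ is uniformly continuous. Hence, unless $\mathrm P=\mathrm{NP}$, hardness within $\alpha$ excludes an $\alpha$-approximation. It also excludes a polynomial-time solution of the inner problem in~\eqref{eq:dual}, since $O(n)$ values of $\gamma\in[0,\max\phi]$ determine $\rho(k)$ to any fixed accuracy. For algorithms, we assume that $\phi$ is \emph{efficiently computable}, meaning that its value at a rational point can be computed to a given number of bits in polynomial time.

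The cost of nesting is defined as follows. For a random subset $\RT$ of $U$, put $y_i:=\Pr(i\in\RT)$ and
\[
\RT^\circ:=\{i\in U\mid y_i>\Theta\},\qquad \Theta\text{ uniform on }[0,1].
\]
The random set $\RT^\circ$ has the same marginals as $\RT$, and its values form a chain. If the features are numbered so that $y_1\geq\dots\geq y_n$, then
\begin{equation}
\E r(\RT^\circ)=r(\emptyset)+\sum_{i=1}^n y_i\big[r([i])-r([i-1])\big],\label{eq:chain}
\end{equation}
which is the Lov\'asz extension of $r$ at $y$~\cite{lovasz}.

\begin{Definition}
The \emph{Shearer constant} $\Gamma(\phi)$ is the least $C\geq1$ such that
\begin{equation}
\E r(\RT^\circ)\leq C\,\E r(\RT)\label{eq:shearer}
\end{equation}
for all models and all random sets $\RT$. It is $\infty$ if there is no such $C$.
\end{Definition}

Since risks are averages over the context, it suffices to check~\eqref{eq:shearer} for models without a context. When $Y$ is a function of the features and all $y_i$ equal $y$, the inequality reads $y\,r(U)\leq C\,\E r(\RT)$, which is the form of Shearer's inequality. The example in Section~\ref{sec:motivation} shows that $\Gamma\geq3/2$ for the probability of error.

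\section{The Duality}

We first identify the losses to which the results of~\cite{chan} extend. Let $V:=\{0\}\cup U$, where $0$ stands for $Y$, and define
\[
h(C):=\begin{cases}R(C\setminus\{0\})&\text{if }0\in C,\\0&\text{otherwise.}\end{cases}
\]
The clustering problem at threshold $\gamma$ is
\begin{equation}
\min_{\mathcal P}\sum_{C\in\mathcal P}[h(C)-\gamma],\label{eq:cluster}
\end{equation}
where $\mathcal P$ ranges over the partitions of $V$. For Shannon's entropy and a constant context, $h$ differs from the joint entropy function by a modular function, and so~\eqref{eq:cluster} has the same solutions as info-clustering.

\begin{Theorem}
\label{thm:duality}
The following conditions on an uncertainty function $\phi$ are equivalent.
\begin{enumerate}
\item[(i)] $\Gamma(\phi)=1$.
\item[(ii)] $R$ is submodular for every model.
\item[(iii)] On every finite probability space, the Jensen gap $\mathcal G(F):=\phi(\E F)-\E\phi(F)$ is a convex function of the $\Delta$-valued random variable $F$.
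\end{enumerate}
With two classes, they are also equivalent to the following.
\begin{enumerate}
\item[(iv)] On $(0,1)$, $\phi$ is twice continuously differentiable, $\phi''<0$, and $-1/\phi''$ is concave.
\end{enumerate}
If the conditions hold, then $h$ is submodular, and for $\gamma>0$ a set $B$ minimizes $R(B)+\gamma|B|$ iff $\{0\}\cup B$ is a block of an optimal partition in~\eqref{eq:cluster}. If they fail, then problem~\eqref{eq:rho} is NP-hard within some $\alpha>1$.
\end{Theorem}

We call $\phi$ \emph{admissible} if it satisfies these conditions. Shannon's entropy and the Gini index are admissible, and by (iii) so is any positive mixture of admissible functions. As an illustration, the binary Tsallis entropy of order $s>0$ is admissible iff $s\in[1,2]\cup[3,11/3]$, by a calculation in~\cite{br}. The relaxation is therefore a submodular minimization for the orders $2$ and $3$, but it is NP-hard for every order strictly between them.

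\begin{proof}
We treat the claims in turn. Note that $R$ is submodular iff $r$ is.

\emph{1) Equivalence of (i) and (ii).} If $r$ is submodular, then
\[
r(T)\geq r(\emptyset)+\sum_{i\in T}\big[r([i])-r([i-1])\big]
\]
for every $T$. Taking expectations and using~\eqref{eq:chain} gives (i). Conversely, if $\RT$ equals $T_1$ or $T_2$ with equal probability, then $\RT^\circ$ equals $T_1\cup T_2$ or $T_1\cap T_2$ with equal probability. Thus (i) implies (ii).

\emph{2) Equivalence of (ii) and (iii).} Consider two features and no context, and let $F(x_1,x_2)$ be the conditional distribution of $Y$. With $\mathcal G$ taken over the probability space of $X_1$,
\[
r(\{1\})-r(\emptyset)=\E\,\mathcal G(F(\cdot,X_2)),\qquad
r(\{1,2\})-r(\{2\})=\mathcal G(\E F(\cdot,X_2)),
\]
where the expectations are over $X_2$. Hence all such models have a submodular risk iff (iii) holds. In a general model, take distinct $i,j\notin T$. The quantity $r(T\cup\{i\})+r(T\cup\{j\})-r(T\cup\{i,j\})-r(T)$ is an average of the corresponding quantities for two-feature models, obtained by conditioning on $S$ and on the features outside $T\cup\{i,j\}$. So the two-feature case implies the general one.

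\emph{3) Equivalence of (iii) and (iv).} Assume (iii). On the uniform two-point space, it shows that
\[
(p,v)\mapsto t^{-2}\big[2\phi(p)-\phi(p+tv)-\phi(p-tv)\big]
\]
is convex on its domain for every $t>0$. Setting $v=1$ and letting $t\to0$, we find that the distribution $w:=-\phi''$ has a non-negative second derivative on $(0,1)$. It is therefore a convex function, and in particular it is continuous. Letting $t\to0$ for general $v$ now shows that $w(p)v^2$ is convex on $(0,1)\times\mathbb R$.

If $w(p_0)=0$, then $w\equiv0$, because every point $(p,1)$ is a convex combination of points of the forms $(p_0,v)$ and $(p',0)$. This would give $\phi\equiv0$. Hence $w>0$, and $1/w(p)=\max_v[2v-w(p)v^2]$ is concave, being a partial maximum of a concave function.

Conversely, (iv) makes $w(p)v^2$ convex, as a square divided by a positive concave function. At any $F$ with values in $(0,1)$, the second derivative of $\mathcal G$ in a direction $Z$ is $\E[w(F)Z^2]-w(\E F)(\E Z)^2$, which is non-negative by Jensen's inequality. Then (iii) follows by continuity.

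\emph{4) The duality.} This is the argument of~\cite{chan}. The submodular inequality for $h$ follows from (ii) if both sets contain $0$, and from the monotonicity of $R$ if only one does. It is trivial if neither does. For $\gamma>0$, the blocks of an optimal partition that do not contain $0$ are singletons, since splitting such a block lowers the sum. If the remaining block is $\{0\}\cup B$, the sum is $R(B)+\gamma|B|-\gamma(n+1)$.

\emph{5) Hardness.} If (iii) fails, step 2 gives a model with two features $W_1,W_2$ whose risk of discarding, denoted by $g$, satisfies
\[
\zeta:=g(\{1,2\})+g(\emptyset)-g(\{1\})-g(\{2\})>0.
\]
Risks are continuous in the joint distribution, so we may take all the probabilities to be rational. Given a cubic graph on $U$, let each $X_i=(X_i^{(1)},X_i^{(2)})$ be an independent copy of $(W_1,W_2)$. Let $S$ be a uniformly random ordered pair $(i,j)$ of adjacent vertices, and generate $Y$ from $(X_i^{(1)},X_j^{(2)})$ as in the two-feature model. If $\cut(T)$ is the fraction of the edges with exactly one end in $T$, then
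\[
r(T)=g(\emptyset)+\frac{|T|}{n}\big[g(\{1,2\})-g(\emptyset)\big]-\frac\zeta2\cut(T).
\]
The bracket is non-negative. It follows that
\[
\rho(n/2)=\frac{g(\emptyset)+g(\{1,2\})}2-\frac\zeta2\max_T\cut(T),
\]
the value being attained by discarding a random side of a maximum cut. There are constants $c_1<c_2$ such that it is NP-hard to distinguish cubic graphs with $\max_T\cut(T)\geq c_2$ from those with $\max_T\cut(T)\leq c_1$~\cite{berman}. This gives the required gap.
\end{proof}

\section{The Approximation Threshold}

The last reduction uses a violation of~\eqref{eq:shearer} with $C=1$, but it retains only a small part of the violation. The main result shows that all of it can be retained under the UGC.

\begin{Theorem}
\label{thm:main}
Let $\phi$ be an uncertainty function on any fixed number of classes.
\begin{enumerate}
\item[(a)] If $\phi$ is efficiently computable and $\Gamma(\phi)<\infty$, then problem~\eqref{eq:rho} has a $\Gamma(\phi)$-approximation whose output is supported on a chain of sets.
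\item[(b)] The problem is NP-hard within every $\alpha$ with $1\leq\alpha<\Gamma(\phi)/2$.
\item[(c)] Under the UGC, it is NP-hard within every $\alpha$ with $1\leq\alpha<\Gamma(\phi)$.
\end{enumerate}
Parts (b) and (c) hold even for independent features that are uniform on a common alphabet of constant size, with sets $U_s$ of constant size. The constants depend on $\phi$ and $\alpha$.
\end{Theorem}

In particular, under the UGC, a nested family of feature sets achieves the best polynomial-time guarantee even for losses whose optimal sets are not nested.

\begin{proof}
For (a), let $r_s(T)$ be the risk of discarding $T\subseteq U_s$ in context $s$, so that $r(T)=\sum_sP_S(s)\,r_s(T\cap U_s)$. Introduce variables $y\in[0,1]^U$ and, for each $s$, a distribution $\mu_s$ on the subsets of $U_s$. Consider the linear program
\begin{align*}
\text{minimize}\quad&\sum_sP_S(s)\sum_{T\subseteq U_s}\mu_s(T)\,r_s(T)\\
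\text{subject to}\quad&\sum_{i\in U}y_i\geq n-k,\qquad\sum_{T\ni i}\mu_s(T)=y_i\quad\text{for all }s\text{ and }i\in U_s.
\end{align*}
It has polynomial size, because the table for $s$ has at least $2^{|U_s|}$ rows. Its value is at most $\rho(k)$, because the complement of any feasible $\RB$ induces a feasible solution of the same value.

Compute the coefficients to within $\epsilon/(2\Gamma)$ and solve the program. The solution has true value at most $\rho(k)+\epsilon/\Gamma$. Discard the set $\{i\mid y_i>\Theta\}$, with $\Theta$ uniform on $[0,1]$. This set takes at most $n+1$ nested values, and its complement has expected size at most $k$. If $\RT_s$ has distribution $\mu_s$, then the part of the discarded set inside $U_s$ is $\RT_s^\circ$. Applying~\eqref{eq:shearer} in each context bounds the expected risk by $\Gamma\rho(k)+\epsilon$.

For (b) and (c), see Appendix~\ref{app:hard}.
\end{proof}

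None of the hardness results depends on the context being free. If $S$ is treated as one more independent feature and the budget is raised by one, the optimum lies between $\rho(k+1)$ and $\rho(k)$. This changes the bounds in our reductions by $O(1/n)$, and $n$ can be made large by taking disjoint copies of the graph or game from which we reduce.

\section{The Threshold for Two Classes}

It remains to evaluate $\Gamma$. Lower bounds come from examples, and the simplest upper bounds come from comparison with an admissible function.

\begin{Proposition}
\label{pro:sandwich}
If $\psi$ is admissible and $\psi\leq\phi\leq\alpha\psi$, then $\Gamma(\phi)\leq\alpha$. Moreover, an optimal solution of~\eqref{eq:rho} for $\psi$ is within a factor $\alpha$ of the optimum for $\phi$.
\end{Proposition}

\begin{proof}
We have $r_\psi\leq r_\phi\leq\alpha r_\psi$, which gives the second claim. It also gives $\E r_\phi(\RT^\circ)\leq\alpha\E r_\psi(\RT^\circ)\leq\alpha\E r_\psi(\RT)\leq\alpha\E r_\phi(\RT)$.
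\end{proof}

The bound can be exact. For instance, take the squared loss with forecasts restricted to $\{0,\frac14,\frac34,1\}$. Then $\phi(p)$ is $p(1-p)$ plus the squared distance from $p$ to this set, and so $p(1-p)\leq\phi(p)\leq\frac54p(1-p)$. In the example of Section~\ref{sec:motivation}, the risks with zero, one and two features are $\frac5{16}$, $\frac3{16}$ and $\frac5{32}$, so that nesting costs a factor of $5/4$. Hence $\Gamma(\phi)=5/4$.

For two classes, the bound is always tight up to a universal constant. For $a>0$, define
\[
L_0(a):=e^a\phi(e^{-a}),\qquad L_1(a):=e^a\phi(1-e^{-a}),
\]
which are positive and non-decreasing by concavity, and put
\begin{equation}
\kappa(\phi):=\max_{j\in\{0,1\}}\ \sup_{0<a\leq b}\ \frac{L_j(b)/b}{L_j(a)/a}\ \in[1,\infty].\label{eq:kappa}
\end{equation}

\begin{Theorem}
\label{thm:index}
For every uncertainty function $\phi$ on two classes,
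\[
\kappa(\phi)\leq\Gamma(\phi)\leq4(\kappa(\phi)+1).
\]
If $\kappa(\phi)<\infty$, there is an admissible $\psi$ with $\psi\leq\phi\leq4(\kappa(\phi)+1)\psi$.
\end{Theorem}

Thus the method of~\cite{chan}, applied to a suitable surrogate $\psi$, has a ratio of at most $8\,\Gamma(\phi)$.

\begin{proof}
Fix $b>0$. Let the features be $n$ independent bits, each equal to $1$ with probability $e^{-b/n}$, and let $Y$ be their product. Suppose that a set $T$ of $t\geq1$ features is discarded. The posterior probability of $Y=1$ is then $e^{-bt/n}$ with probability $e^{-b(n-t)/n}$, and is zero otherwise. Hence $r(T)=e^{-b}L_0(bt/n)$, while $r(\emptyset)=0$. For a uniformly random set of size $t$, inequality~\eqref{eq:shearer} becomes
\[
\frac tn\,L_0(b)\leq\Gamma(\phi)\,L_0(bt/n).
\]
By continuity, $L_0(b)/b\leq\Gamma(\phi)L_0(a)/a$ for all $0<a\leq b$. Exchanging the classes gives the same for $L_1$, and the lower bound follows. The function $\psi$ is constructed in Appendix~\ref{app:index}, and it gives the upper bound by Proposition~\ref{pro:sandwich}.
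\end{proof}

\begin{Corollary}
Let $H$ be the binary entropy function. If $\phi/H$ is unbounded on $(0,1)$, then problem~\eqref{eq:rho} is NP-hard within every constant. This applies to the exponential loss and to the Tsallis entropies of order $s\in(0,1)$.
\end{Corollary}

\begin{proof}
Since $H(p)=H(1-p)$ is of order $p\ln(1/p)$ as $p\to0$, one of the ratios $L_j(b)/b$ is unbounded as $b\to\infty$. Hence $\kappa=\Gamma=\infty$, and Theorem~\ref{thm:main}(b) applies.
\end{proof}

Sharper estimates hold for classification errors. If one kind of error costs $1$ and the other costs $K\geq1$, the uncertainty function is $\phi_K(p):=\min\{p,K(1-p)\}$.

\begin{Theorem}
\label{thm:error}
For every $K\geq1$,
\begin{equation}
\frac K{\ln(1+K)}\leq\Gamma(\phi_K)<\frac K{\ln(1+K)}+1.\label{eq:cost}
\end{equation}
For the probability of error,
\begin{equation}
\frac32\leq\Gamma(\phi_1)\leq\frac{\ln2}{2\ln2-1}<1.795.\label{eq:error}
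\end{equation}
\end{Theorem}

\begin{proof}
For $\phi_K$ we have $L_1(a)=\min\{e^a-1,K\}$. Taking $b=\ln(1+K)$ and $a\to0$ in~\eqref{eq:kappa} gives the lower bound in~\eqref{eq:cost}. For the upper bound, let
\[
\psi(p):=K(1-p)\big[1-(1-p)^{1/K}\big].
\]
This function is admissible, since $-1/\psi''$ is a positive multiple of $(1-p)^{1-1/K}$. It is at most $K(1-p)$, and it is at most $p$ because $\psi'(0)=1$. Since $\psi$ is concave and $\phi_K$ is linear on either side of $p=K/(1+K)$, the ratio $\phi_K/\psi$ is largest at that point. With $u:=\ln(1+K)/K$, its value there is $1/(1-e^{-u})<1+1/u$. Proposition~\ref{pro:sandwich} now gives~\eqref{eq:cost}.

The lower bound in~\eqref{eq:error} is the example of Section~\ref{sec:motivation}. For the upper bound, see Appendix~\ref{app:error}.
\end{proof}

The upper bound in~\eqref{eq:error} cannot be obtained from Proposition~\ref{pro:sandwich}. Indeed, suppose that $\psi\leq\phi_1\leq\alpha\psi$ with $\psi$ admissible. By averaging, we may take $\psi$ to be symmetric about $1/2$. Then $w=-\psi''$ is convex and symmetric, and so it is non-increasing on $(0,1/2]$. It follows that
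\[
\psi(1/2)=\int_0^{1/2}p\,w(p)\,dp\leq\frac14\int_0^{1/2}w(p)\,dp=\frac{\psi'(0)}4\leq\frac14,
\]
which forces $\alpha\geq2$.

\section{Conclusion}

We have determined how far the efficient solution of~\cite{chan} extends to other losses when the features are independent. The duality with clustering extends to the admissible uncertainty functions, and the relaxation is NP-hard for all the others. For mixtures of tables, and under the UGC, its approximation threshold is the Shearer constant of the loss. With two classes, this constant is given within a factor of eight by a one-dimensional formula, and it is finite only if the uncertainty function is bounded by a multiple of Shannon's entropy.

We have not found the exact value of $\Gamma$ for the probability of error. By Theorem~\ref{thm:main}, this is now a question about the best constant in an inequality for product distributions. It would also be interesting to find an analogue of~\eqref{eq:kappa} for more than two classes.

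\appendices

\section{Proof of Theorem~\ref{thm:main}(b) and (c)}
\label{app:hard}

\subsection{Results used}

A unique game consists of a bipartite graph with sides $\mathcal L$ and $\mathcal R$, a label set $[D]$, and a permutation $\pi_e$ of $[D]$ for each edge $e$. A labeling $\ell$ satisfies the edge $e=(u,v)\in\mathcal L\times\mathcal R$ if $\pi_e(\ell(u))=\ell(v)$.

\begin{Proposition}
\label{pro:ug}
The following holds for $\sigma=1/2$~\cite{bhangale}, and under the UGC it holds for $\sigma=1$~\cite{khot,kr}. For every $\delta>0$ there is $D$ such that, for unique games with label set $[D]$ that are regular on the side $\mathcal L$, it is NP-hard to distinguish two cases:
\begin{itemize}
\item Yes: some labeling satisfies all the edges incident to a set $\mathcal L'\subseteq\mathcal L$ with $|\mathcal L'|\geq(\sigma-\delta)|\mathcal L|$.
\item No: every labeling satisfies at most a fraction $\delta$ of the edges.
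\end{itemize}
\end{Proposition}

Let $\Omega$ be a finite set with the uniform distribution. For $f:\Omega^D\to[0,1]$ with orthogonal (Efron--Stein) decomposition $f=\sum_{I\subseteq[D]}f_I$, the low-degree influences are
\[
\Inf_i^{\leq d}(f):=\sum_{I\ni i,\ |I|\leq d}\E f_I^2.
\]
Each is convex in $f$ and at most $1$, and their sum over $i$ is at most $d$.

\begin{Proposition}[{\cite[Theorem~3.1]{dmr}}]
\label{pro:dmr}
Let $P$ be a symmetric stochastic matrix on $\Omega$, all but one of whose eigenvalues have modulus less than $1$. For every $\epsilon\in(0,1)$ there are $\xi,\eta\in(0,1)$ and $d\geq1$, independent of $D$, with the following property. If $f,\chi:\Omega^D\to[0,1]$ have means at least $\epsilon$, and $\Inf_i^{\leq d}(f)<\eta$ for all $i$, then $\langle f,P^{\otimes D}\chi\rangle\geq\xi$.
\end{Proposition}

The cited theorem bounds the inner product from below, up to an arbitrarily small error, by the probability that two Gaussian variables of a fixed correlation less than $1$ fall in opposite tails of masses $\E f$ and $\E\chi$. We take $\xi$ to be half of this probability for two tails of mass $\epsilon$.

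We need a version of the ``It Ain't Over Till It's Over'' theorem~\cite{moo,bk,svensson}, which we derive in the required form. Suppose that $1/\epsilon\geq2$ is an integer. Draw $x\in[q]^D$ uniformly, and mark each coordinate independently with probability $\epsilon$. A \emph{copy} of $x$ is obtained by redrawing the marked coordinates uniformly. Different copies are conditionally independent given $x$ and the marks.

\begin{Lemma}
\label{lem:hit}
For all such $q$ and $\epsilon$, there are $N$, $d$ and $\eta$, independent of $D$, with the following property. If $f:[q]^D\to[0,1]$ has mean at least $\epsilon$ and $\Inf_i^{\leq d}(f)<\eta$ for all $i$, then $N$ copies $x^1,\dots,x^N$ of $x$ satisfy
\[
\E\prod_{t=1}^N\big(1-f(x^t)\big)\leq2\epsilon.
\]
\end{Lemma}

\begin{proof}
Let $\Omega:=[q]\times[1/\epsilon]$, where a second component equal to $1$ indicates a mark. Let $P_1$ redraw the first component if the second is $1$, and do nothing otherwise. Let $P_2$ redraw the second component. Both matrices are symmetric, stochastic and idempotent. Their average $P$ is positive semidefinite and irreducible, so Proposition~\ref{pro:dmr} applies to it and provides $\xi$, $\eta$ and $d$. Note that $P_2PP_1=P_2P_1$.

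Regard $f$ as a function on $\Omega^D$, which does not change its influences. Let $\bar f:=P_1^{\otimes D}f$, and let $\chi$ be the indicator of $\{\bar f<\xi\}$. Then $P_2^{\otimes D}f=f$. Also $P_1^{\otimes D}\chi=\chi$, since $\chi$ depends only on the marks and the unmarked coordinates. Therefore
\[
\langle f,P^{\otimes D}\chi\rangle=\langle f,(P_2PP_1)^{\otimes D}\chi\rangle=\langle f,(P_2P_1)^{\otimes D}\chi\rangle=\langle\bar f,\chi\rangle<\xi.
\]
By Proposition~\ref{pro:dmr}, $\E\chi<\epsilon$. The expectation in the lemma equals $\E(1-\bar f)^N\leq\epsilon+(1-\xi)^N$, which is at most $2\epsilon$ for large $N$.
\end{proof}

\subsection{The base model}

Fix $\sigma$ as in Proposition~\ref{pro:ug}, and let $1\leq\alpha<\sigma\Gamma(\phi)$. Scale $\phi$ so that $\phi\leq1$. By the definition of $\Gamma$, there are a model without context, with features $W_1,\dots,W_m$ and risk of discarding $g$, and a random set $\RA\subseteq[m]$, such that
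\begin{equation}
\sigma\Lambda^\circ>\alpha\Lambda,\qquad\text{where }\Lambda^\circ:=\E g(\RA^\circ)\text{ and }\Lambda:=\E g(\RA).\label{eq:gap}
\end{equation}
Both sides are continuous in the probabilities involved, so we may take these to be rational. Each $W_j$ is then a function of a uniform variable on $\mathbb Z_Q$, for a common $Q\geq2$. Replacing $W_j$ by that variable does not change $g$, and so we assume that $W_j$ is uniform on $\mathbb Z_Q$.

Number the features so that $y_j:=\Pr(j\in\RA)$ is non-increasing in $j$, and put $w_j:=g([j])-g([j-1])\geq0$. By~\eqref{eq:chain},
\begin{equation}
\Lambda^\circ=g(\emptyset)+\sum_jw_jy_j,\qquad g(\emptyset)+\sum_jw_j=g([m])\leq1.\label{eq:weights}
\end{equation}
Write $\RA$ as a uniformly random entry of a list $A_1,\dots,A_q$ with $q\geq2$. Since $j$ belongs to exactly $qy_j$ entries, there is a permutation $\tau_j$ of $[q]$ such that
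\begin{equation}
\tau_j(a)\leq qy_j\iff j\in A_a.\label{eq:tau}
\end{equation}

By~\eqref{eq:gap}, we can choose $\epsilon<1/2$, the reciprocal of an integer, such that
\begin{equation}
\sigma\Lambda^\circ-(3m+3)\epsilon>\alpha(\Lambda+\epsilon).\label{eq:eps}
\end{equation}
Put $n_j:=\lfloor w_j/\epsilon\rfloor+1$, so that $w_j\leq\epsilon n_j\leq w_j+\epsilon$. Take $N$, $d$ and $\eta$ from Lemma~\ref{lem:hit}, set $\delta:=\epsilon\eta^2/(4md)\leq\epsilon$, and take $D$ from Proposition~\ref{pro:ug}. All of these are constants.

\subsection{The instance}

Let a unique game be given, and regard strings in $[q]^D$ as maps from $[D]$ to $[q]$. For every $u\in\mathcal L$, $z\in[q]^D$ and $j\in[m]$, create a \emph{group} $(u,z,j)$ of $n_j$ features. All features are independent, and each $X_i=(X_i^{(1)},\dots,X_i^{(m)})$ is uniform on $\mathbb Z_Q^m$.

The context records the outcome of the following experiment.
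\begin{enumerate}
\item Choose $v\in\mathcal R$ with probability proportional to its degree.
\item Choose $N$ independent uniform edges $e_t=(u_t,v)$ at $v$.
\item Independently, draw $x\in[q]^D$, the marks, and $N$ copies $x^1,\dots,x^N$.
\end{enumerate}
For $j\in[m]$, let $E_j$ be the union of the groups
\begin{equation}
(u_t,\ \tau_j\circ x^t\circ\pi_{e_t},\ j')\qquad\text{for }t\in[N]\text{ and }j\leq j'\leq m.\label{eq:groups}
\end{equation}
Set $W_j:=\sum_{i\in E_j}X_i^{(j)}\bmod Q$, and generate $Y$ from $W_1,\dots,W_m$ as in the base model. There are polynomially many contexts, and each involves a constant number of features. The instance can therefore be written down in polynomial time.

Fix a context and a discarded set $T$. Different $W_j$ use different components of the features, so they are independent and uniform. Those with $E_j\cap T=\emptyset$ are determined by the selected features. The others remain independent and uniform given the selected features. Hence
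\begin{equation}
r(T)=\E\,g\big(\{j\in[m]\mid E_j\cap T\neq\emptyset\}\big),\label{eq:risk}
\end{equation}
where the expectation is over the context.

Define the normalized size $\|T\|:=\epsilon|T|/(|\mathcal L|q^D)$. Choose the budget $k$ so that the constraint in~\eqref{eq:rho}, written for the discarded set $\RT$, is
\begin{equation}
\E\|\RT\|\geq\beta:=(\sigma-\epsilon)\sum_j\epsilon n_jy_j.\label{eq:budget}
\end{equation}

\subsection{The Yes case}

Let $\ell$ and $\mathcal L'$ be as in Proposition~\ref{pro:ug}. Let $T$ be the union of the groups $(u,z,j)$ with $u\in\mathcal L'$ and $z(\ell(u))\leq qy_j$. Then $\|T\|\geq\beta$.

Suppose that the coordinate $\ell(v)$ is unmarked, and that $E_j$ meets $T$ in the group of~\eqref{eq:groups} indexed by $t$ and $j'$. Then $u_t\in\mathcal L'$, and so $\pi_{e_t}(\ell(u_t))=\ell(v)$. It follows that
\[
\tau_j\big(x(\ell(v))\big)=\tau_j\big(x^t(\ell(v))\big)\leq qy_{j'}\leq qy_j.
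\]
By~\eqref{eq:tau}, $j\in A_{x(\ell(v))}$. Thus, except with probability $\epsilon$, the set in~\eqref{eq:risk} is contained in $A_{x(\ell(v))}$, which has the distribution of $\RA$. Since $g$ is non-decreasing and takes values in $[0,1]$,
\begin{equation}
\rho(k)\leq r(T)\leq\Lambda+\epsilon.\label{eq:yes}
\end{equation}

\subsection{The No case}

Fix any set $T$ of features. Let $f_{u,j}(z)$ be $1$ if $T$ meets the group $(u,z,j)$, and $0$ otherwise. For $v\in\mathcal R$, define
\[
F_{v,j}(x):=\E_{e=(u,v)}\,f_{u,j}(x\circ\pi_e),\qquad\mu_{v,j}:=\E_xF_{v,j}(x),
\]
where $e$ is a uniform edge at $v$. By regularity on $\mathcal L$, we have $\E_v\mu_{v,j}=\E_{u,z}f_{u,j}(z)$ for uniform $u$ and $z$. Therefore
\begin{equation}
\|T\|\leq\sum_j\epsilon n_j\,\E_v\mu_{v,j}\leq\E_v\sum_jw_j\mu_{v,j}+m\epsilon.\label{eq:size}
\end{equation}

Call $v$ \emph{exceptional} if $\Inf_i^{\leq d}(F_{v,j})\geq\eta$ for some $i$ and $j$. We first show that $v$ is exceptional with probability at most $\epsilon$. Label each exceptional $v$ with such an $i$. Label each $u\in\mathcal L$ with a uniformly random element of
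\[
\{a\in[D]\mid\Inf_a^{\leq d}(f_{u,j})\geq\eta/2\text{ for some }j\},
\]
if this set is non-empty. It has at most $2md/\eta$ elements. Label the other vertices arbitrarily. By convexity, at least a fraction $\eta/2$ of the edges $e=(u,v)$ at an exceptional $v$ have $\Inf^{\leq d}_{\pi_e^{-1}(i)}(f_{u,j})\geq\eta/2$. Each such edge is satisfied with probability at least $\eta/(2md)$. The probability that $v$ is exceptional is therefore at most $4md\delta/\eta^2=\epsilon$.

Now fix a vertex $v$ that is not exceptional. Let $j^*$ be the largest $j$ with $\mu_{v,j}\geq\epsilon$, or $0$ if there is none. For each $j\leq j^*$, the set $E_j$ contains the groups of~\eqref{eq:groups} with $j'=j^*$. Averaging over the independent edges $e_t$ gives
\[
\Pr(E_j\cap T=\emptyset\mid v)\leq\E\prod_{t=1}^N\big(1-F_{v,j^*}(\tau_j\circ x^t)\big)\leq2\epsilon.
\]
The last step is Lemma~\ref{lem:hit}, since permuting the alphabet preserves the mean and the influences. With probability at least $1-2m\epsilon$, the set in~\eqref{eq:risk} thus contains $[j^*]$. So the risk conditioned on $v$ is at least
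\[
g([j^*])-2m\epsilon=g(\emptyset)+\sum_{j\leq j^*}w_j-2m\epsilon\geq g(\emptyset)+\sum_jw_j\mu_{v,j}-(2m+1)\epsilon,
\]
where we used $\mu_{v,j}<\epsilon$ for $j>j^*$, and $\sum_jw_j\leq1$.

For every $v$, we have $g(\emptyset)+\sum_jw_j\mu_{v,j}\leq1$ by~\eqref{eq:weights}. The exceptional vertices therefore cost at most a further $\epsilon$ when we average over $v$. Together with~\eqref{eq:size}, this gives
\[
r(T)\geq g(\emptyset)+\|T\|-(3m+2)\epsilon\qquad\text{for every }T.
\]
The bound is affine in $|T|$, so it extends to random sets. By~\eqref{eq:budget} and~\eqref{eq:weights},
\begin{equation}
\rho(k)\geq g(\emptyset)+(\sigma-\epsilon)\sum_jw_jy_j-(3m+2)\epsilon\geq\sigma\Lambda^\circ-(3m+3)\epsilon.\label{eq:no}
\end{equation}
In view of~\eqref{eq:eps}, the bounds~\eqref{eq:yes} and~\eqref{eq:no} show that the problem is NP-hard within $\alpha$. Taking $\sigma=1/2$ proves (b), and taking $\sigma=1$ proves (c).

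\section{The Surrogate for Theorem~\ref{thm:index}}
\label{app:index}

Assume that $\kappa:=\kappa(\phi)<\infty$, and put $a_0:=\ln2$. For all $a,b>0$ we have $L_0(b)\leq L_0(a)(1+\kappa b/a)$, by monotonicity if $b\leq a$ and by~\eqref{eq:kappa} otherwise. The function
\[
\hat L(b):=\inf_{a>0}L_0(a)(1+\kappa b/a)
\]
is therefore concave and non-decreasing, with $L_0\leq\hat L\leq(1+\kappa)L_0$.

Let $M(a):=\min\{\hat L(a),\,a\hat L(a_0)/a_0\}$. Since $\hat L(a)/a$ is non-increasing, $M$ is linear on $(0,a_0]$ and equals $\hat L$ on $[a_0,\infty)$. Being concave and non-decreasing, it can be written as
\[
M(a)=\int_{[a_0,\infty]}\min\{a,t\}\,d\nu(t),
\]
where $\nu((a,\infty])$ is the right derivative of $M$ at $a$. The total mass of $\nu$ is $\hat L(a_0)/a_0$.

For $t\in[a_0,\infty)$, define
\[
\psi_t(p):=2tp\,(1-p^{a_0/t}),\qquad\psi_\infty(p):=2a_0\,p\ln(1/p).
\]
These functions are admissible, because $-1/\psi_t''$ is a positive multiple of $p^{1-a_0/t}$. Write $p=e^{-a}$, so that $p^{a_0/t}=2^{-a/t}$. The inequalities $\frac12\min\{x,1\}\leq1-2^{-x}\leq\min\{a_0x,1\}$ for $x\geq0$ give
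\[
p\min\{a,t\}\leq\psi_t(p)\leq2p\min\{a_0a,t\},
\]
and this also holds for $t=\infty$.

Let $\psi^{(0)}:=\int\psi_t\,d\nu(t)$, which is admissible by Theorem~\ref{thm:duality}(iii). We bound it in two ranges.
\begin{itemize}
\item If $p\leq1/2$, then $M(a)=\hat L(a)$ and $\phi(p)=pL_0(a)$. Hence
\[
\phi(p)\leq pM(a)\leq\psi^{(0)}(p)\leq2pM(a)\leq2(1+\kappa)\phi(p).
\]
\item If $p\geq1/2$, we use $pa\leq1-p$, the identity $L_0(a_0)=2\phi(1/2)$, and the concavity of $\phi$, to obtain
\[
\psi^{(0)}(p)\leq2pa\,\hat L(a_0)\leq2(1+\kappa)\cdot2(1-p)\phi(1/2)\leq2(1+\kappa)\phi(p).
\]
\end{itemize}
Exchanging the classes gives an admissible $\psi^{(1)}$ that is at least $\phi$ on $[1/2,1]$ and at most $2(1+\kappa)\phi$ everywhere. Then $\phi\leq\psi^{(0)}+\psi^{(1)}\leq4(1+\kappa)\phi$. Dividing the sum by $4(1+\kappa)$ gives the required $\psi$.

\section{Proof of the Upper Bound for the Probability of Error}
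\label{app:error}

We follow the posterior of $Y$ and the conditional mean of an optimal classifier as the features are averaged out one at a time. A convex function of this pair accounts for the errors.

Let $J$ be the uncertainty function determined by
\[
J(0)=J(1)=0,\qquad-J''(p)=w(p):=\frac1{\ln2\cdot\max\{p,1-p\}}.
\]
It is symmetric about $1/2$, and
\[
J'(0)=\int_0^{1/2}w(p)\,dp=1,\qquad J(1/2)=\int_0^{1/2}p\,w(p)\,dp=1-\frac1{2\ln2}.
\]
Put $\lambda(u):=u-J(u)$ for $u\in[0,1]$, and $\lambda(u):=0$ for $u<0$. This function is non-negative, convex and continuously differentiable, with $\lambda(1)=1$. For $p,z\in[0,1]$, define
\[
\Psi(p,z):=(1-z)\,\lambda\Big(\frac{p-z}{1-z}\Big)+z\,\lambda\Big(\frac{z-p}z\Big),
\]
where a term with coefficient zero is taken to be zero.

\begin{Lemma}
\label{lem:psi}
The function $\Psi$ is non-negative and convex on $[0,1]^2$, and $\Psi(p,z)=|p-z|$ for $p\in\{0,1\}$. For each fixed $z$, the function $p\mapsto\Psi(p,z)+J(p)$ is convex.
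\end{Lemma}

\begin{proof}
Each term of $\Psi$ is continuous on the square. In the interior, it is the perspective of $\lambda$ composed with an affine map, and so it is convex. The values at $p\in\{0,1\}$ follow from $\lambda(1)=1$.

For fixed $z$, the function $\Psi(\cdot,z)$ is continuously differentiable. If $z<p<1$, put $u:=(p-z)/(1-z)\leq p$. Then
\[
\frac{\partial^2\Psi}{\partial p^2}=\frac{w(u)}{1-z}=\frac{(1-u)w(u)}{1-p}\geq w(p),
\]
because $(1-u)w(u)=\min\{1,(1-u)/u\}/\ln2$ is non-increasing. The same bound holds for $0<p<z$, since $\Psi(p,z)=\Psi(1-p,1-z)$ and $w$ is symmetric. This proves the last claim.
\end{proof}

Consider a model without context, with $\phi=\phi_1$, and a random set $\RT$. Number the features so that its marginals are non-increasing. Fix $T\subseteq U$, and let $\hat Y\in\{0,1\}$ be an optimal classifier based on $X_{U\setminus T}$. For $0\leq i\leq n$, define
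\[
F_i:=\E[Y\mid X_{i+1},\dots,X_n],\qquad Z_i:=\E[\hat Y\mid X_{i+1},\dots,X_n],\qquad D_i:=\E\Psi(F_i,Z_i).
\]
Note that $Z_0=\hat Y$ and $\E J(F_i)=r_J([i])$. We apply Jensen's inequality and Lemma~\ref{lem:psi} in three ways.
\begin{itemize}
\item Conditioning on all the features, and using $J(Y)=0$, gives
\[
r(T)=\E\big[\Psi(Y,Z_0)+J(Y)\big]\geq D_0+r_J(\emptyset).
\]
\item If $i\notin T$, the joint convexity of $\Psi$ gives $D_{i-1}\geq D_i$.
\item If $i\in T$, then $Z_{i-1}=Z_i$, because $\hat Y$ does not involve $X_i$ and the features are independent. The convexity of $\Psi(\cdot,Z_i)+J$ then gives
\[
D_{i-1}\geq D_i+r_J([i])-r_J([i-1]).
\]
\end{itemize}
Adding these inequalities and using $D_n\geq0$, we obtain
\[
r(T)\geq r_J(\emptyset)+\sum_{i\in T}\big[r_J([i])-r_J([i-1])\big]\qquad\text{for every }T.
\]
By~\eqref{eq:chain}, $\E r(\RT)\geq\E r_J(\RT^\circ)$. Finally, $J\geq2J(1/2)\,\phi_1$ by concavity, and so
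\[
\E r(\RT)\geq\Big(2-\frac1{\ln2}\Big)\E r(\RT^\circ).
\]
This is the upper bound in~\eqref{eq:error}.

\end{document}
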